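# HOLDING TIMES AND EXACT VOLUME EXPONENTS FOR ROUND-TRIP BOLTZMANN SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forward and reverse path laws can correct a learned sampler by weighting independent paths, or by a Metropolis round trip through a shared intermediate configuration. For a fixed model, both costs grow exponentially with the volume. We ask whether the exponents agree, and show that in general they do not. For independent sites subject to one global acceptance test, we prove that the accepted round-trip moves relax in polynomial time, so the exponential cost lies entirely in the holding times. This gives exact one-site formulas for the exponents of the spectral gap and the integrated autocorrelation time. We also determine the decorrelation exponent. Outside one explicitly characterized case, it is strictly smaller than the Kullback–Leibler divergence that governs path importance sampling, and the gain survives when initialization is counted. At small mismatch, the exponent is reduced by a factor of at least $2-r$, where $r$ is the fraction of the conditional work variance explained by the endpoint. The holding-time comparison extends to bounded finite-range interactions at any temperature.

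## 1 INTRODUCTION

Tempered transitions move from the current configuration toward a reference distribution, return, and test the whole excursion once (Neal, 1996). Learned versions use diffusion paths (Chen et al., 2026; Hill, 2026) or Hamiltonian paths (Anonymous, 2026; Qian, 2026). Neural Non-Equilibrium Hamiltonian Monte Carlo (NHMC; Anonymous, 2026) runs this round trip and independence Metropolis–Hastings on paths (path-IMH) with the *same* trained laws. In its gauge-field volume scan, the two chains have similar acceptance rates, yet their autocorrelation times differ by factors from 1.7 to 25.9. This leaves open whether the round trip saves a constant factor or changes the rate at which cost grows with volume.

The independent-path side is well understood. For $n$ independent sites with forward law $Q$ and reverse law $P$, importance sampling needs about $\exp[nD_{\mathrm{KL}}(P\|Q)]$ paths (Chatterjee & Diaconis, 2018). The convergence rate of an independence sampler is set by its largest holding probability (Liu, 1996; Bertholom et al., 2026). Asymptotic variances can be studied through the chain of accepted moves (Doucet et al., 2015; Deligiannidis & Lee, 2018), and refreshing auxiliary variables is known to help (Maire et al., 2014).

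For round trips, Chen et al. (2026) analyze the gap of the ideal kernel and the acceptance when the discretization is refined with dimension. Qian (2026) studies the acceptance of full and truncated trips. The gap bound of Anonymous (2026) follows hybrid-Gibbs theory (Qin et al., 2025; Ascolani et al., 2026). Like the inheritance theorem of Kim & Rao (2026), it requires weights bounded above, which generally fails for Gaussian momenta. Weak Poincaré comparisons allow unbounded weights (Andrieu et al., 2022; Gao et al., 2026), but pass through the convergence of the sampler at a fixed intermediate configuration. We show that the round trip is, in general, exponentially faster than that conditional sampler.

We compare the round trip with a chain that waits equally long at each configuration and then forgets it completely. The two Dirichlet forms agree up to a polynomial factor. The proof combines positivity of the accepted flow with the balanced permutations of Morris & Sinclair (2004). We then compute three volume exponents, characterize when the round trip beats independent-path correction, and identify the part of the work variance that sets the gain.

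## 2 Path Laws and Round Trips on Many Sites

### 2.1 One site

Let $Q$ and $P$ be mutually absolutely continuous forward and reverse laws on a standard Borel space of path records $\Gamma$. A record determines an intermediate configuration $U$, called the bridge, and an endpoint $X$. Their laws are $q_0,q_T$ under $Q$ and $\rho,\pi$ under $P$. The target $\pi$ is not a point mass. Write $f_u=Q(\cdot\mid U=u)$ and $h_u=P(\cdot\mid U=u)$, and define

$$w=\frac{dP}{dQ},\qquad v=\frac{dh_U}{df_U},\qquad D=\mathbb E_P\log w,\qquad D_c=\mathbb E_P\log v. \tag{1}$$

The recorded work is $-\log w$ up to a constant. The chain rule gives $D=D_c+D_{\mathrm{KL}}(\rho\|q_0)$.

From $x$, a round trip draws $\Gamma\sim P(\cdot\mid X=x)$ and then $\Gamma'\sim f_{U(\Gamma)}$. It accepts $Y=X(\Gamma')$ with probability $1\wedge e^\Delta$, where

$$\Delta=\log(w'/w)=\log(v'/v),$$

and primes denote evaluation at $\Gamma'$. Let $A$ be the law of $(\Gamma,\Gamma')$ when $x\sim\pi$, and let $\mathbb E_x$ be expectation under $A$ given $X=x$. The ideal kernel $K_\star$ draws $\Gamma'\sim h_U$ and always accepts. Its pair law is $A_\star=v'A$. Path-IMH is the special case in which $U$ is constant and $X=\Gamma$.

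### 2.2 A global acceptance test

The $n$-site kernel $K_n$ is the round trip for $(Q^{\otimes n},P^{\otimes n})$, with target $\pi_n=\pi^{\otimes n}$. This is a scaling model for a network whose error per site stays fixed as the lattice grows. With $S=\sum_i\Delta_i$, the accepted flow, acceptance function, and Dirichlet form are

$$M_n=(1\wedge e^S)A^{\otimes n},\qquad \alpha_n(x)=\mathbb E_x[1\wedge e^S],\qquad \mathcal E_n(g)=\tfrac12\int[g(X)-g(Y)]^2\,dM_n. \tag{2}$$

We use three one-site conditions.

- **(G)** The ideal kernel has spectral gap $\gamma_\star>0$.
- **(T)** $P(v>R)=O(R^{-\delta})$ for some $\delta>0$.
- **(M)** $\mathbb E_x[(1+e^\Delta)e^{\delta|\Delta|}]\le B$ for some $\delta>0$, $B<\infty$, and $\pi$-almost every $x$.

Condition (M) implies (T) by Lemma 2, and (T) implies $D_c<\infty$. None requires bounded weights. Constants may depend on the one-site laws but not on $n$.

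## 3 Holding Times and Volume Exponents

### 3.1 Comparison with a chain that only waits

Consider a chain that leaves $x$ with probability $\alpha_n(x)$ and then draws its next state from the fixed law proportional to $\alpha_n\pi_n$. Its Dirichlet form is

$$\mathcal H_n(g)=\inf_{c\in\mathbb R}\int\alpha_n\,(g-c)^2\,d\pi_n. \tag{3}$$

**Theorem 1 (Holding-time comparison).** *Under (G) and (M), there is $C<\infty$ such that, for all $n\ge2$ and $g\in L^2(\pi_n)$,*

$$n^{-C}\,\mathcal H_n(g)\le\mathcal E_n(g)\le\mathcal H_n(g). \tag{4}$$

Thus the chain of accepted moves has gap at least $n^{-C}$, although each acceptance is an exponentially rare event involving every site. Appendix B proves this and the following extension.

**Theorem 2 (Interacting sites).** *On a $d$-dimensional periodic cubic lattice with $V$ sites, let $U$ and $X$ act site by site. Let $\lambda$ be a one-site record law whose ideal kernel satisfies (G). Suppose each of the two path laws has density proportional to $\exp\sum_i\Phi_i$ with respect to $\lambda^{\otimes V}$, where the $\Phi_i$ are uniformly bounded and depend only on sites within a fixed distance of $i$. Then the forms of the round trip satisfy*

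$$\exp\!\big(-CV^{d/(d+1)}\big)\,\mathcal H(g)\le\mathcal E(g)\le\mathcal H(g).$$

No high-temperature assumption is needed. In either theorem, the integrated autocorrelation time $\tau_{\mathrm{int}}(g)=\frac12+\sum_{j\ge1}\mathrm{Corr}(g(X_0),g(X_j))$ of a centered observable equals $\mathbb E[g^2/\alpha]/\mathbb E[g^2]$ up to the stated factor (Lemma 3).

### 3.2 Three exponents

For $s\in[0,1]$, define

$$\psi_s(x)=-\log\mathbb E_x\,e^{s\Delta}, \tag{5}$$

$$\Lambda_{\mathrm{dec}}=\max_s\mathbb E_\pi\psi_s,\qquad \Lambda_{\mathrm{int}}=\sup_s\log\mathbb E_\pi e^{\psi_s},\qquad \Lambda_{\mathrm{gap}}=\sup_s\operatorname*{ess\,sup}_\pi\psi_s. \tag{6}$$

These are conditional versions of the exponent of Chernoff (1952). They describe the typical, mean, and largest holding times.

**Theorem 3 (Spectral gap and autocorrelation).** *Assume (G) and (M). For every nonconstant $o\in L^2(\pi)$, with $O_n(x)=\sum_i o(x_i)$,*

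$$\log\frac1{\mathrm{Gap}(K_n)}=n\Lambda_{\mathrm{gap}}+O(\log n),\qquad \log\tau_{\mathrm{int}}(O_n)=n\Lambda_{\mathrm{int}}+O(\log n). \tag{7}$$

Both quantities can be dominated by rare configurations. To measure how long the chain takes to forget a typical start drawn from $\nu^{\otimes n}$, set

$$\mathrm{err}_n(t,\nu)=\sup_{|g|\le1}\int|K_n^tg-\pi_ng|\,d\nu^{\otimes n}.$$

This bounds the total variation distance between $\nu^{\otimes n}K_n^t$ and $\pi_n$. Call $\nu$ *admissible* if $D_{\mathrm{KL}}(\nu\|\pi)$ and $\mathbb E_\nu|\log\alpha_1|$ are finite, and put

$$J(\nu)=D_{\mathrm{KL}}(\nu\|\pi)+\max_s\mathbb E_\nu\psi_s.$$

**Theorem 4 (Decorrelation threshold).** *Assume (G) and $D_c<\infty$, and let $t_n=\lceil e^{nc}\rceil$ with $c>0$.*

*(a) If $c<\Lambda_{\mathrm{dec}}$, the stationary chain rejects its first $t_n$ proposals with probability tending to one.*

*(b) If $c>\Lambda_{\mathrm{dec}}$, then $\mathrm{err}_n(t_n,\pi)\to0$.*

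*(c) If (T) holds, $\nu$ is admissible, and $c>\max\{\Lambda_{\mathrm{dec}},J(\nu)\}$, then $\mathrm{err}_n(t_n,\nu)\to0$.*

Appendices C and D give the proofs.

### 3.3 Comparison with independent-path correction

For $c<c'<D$, the event $\{\prod_iw(\Gamma_i)\ge e^{nc'}\}$ has $P^{\otimes n}$-probability tending to one and $Q^{\otimes n}$-probability at most $e^{-nc'}$. A pool of $e^{nc}$ forward paths therefore misses it with high probability. Path-IMH accepts with probability at most $1/\prod_iw(\Gamma_i)$, so a stationary chain remains frozen for $e^{nc}$ steps. The same argument with $v$ shows that the sampler at a fixed bridge is frozen below exponent $D_c$.

**Theorem 5 (Strict gain).** *Assume $D<\infty$.*

*(a) One has $\Lambda_{\mathrm{dec}}\le D_c\le D$. The first inequality is an equality exactly when $v$ is almost surely a function of the endpoint. Hence $\Lambda_{\mathrm{dec}}<D$ unless $q_0=\rho$ and the work is a function of the endpoint.*

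*(b) Suppose $\Lambda_{\mathrm{dec}}<D$, and assume (G), (T), and $D_{\mathrm{KL}}(Q\|P)<\infty$. There are $\theta\in(0,1)$ and $c<D$ with the following property. Draw $N=\lceil e^{nc}\rceil$ forward paths, select one with probability proportional to its weight raised to the power $\theta$, and run $N$ round trips from its endpoint. The total variation distance between the output law and $\pi_n$ tends to zero.*

Part (b) uses no equilibrium start. It samples the target with exponentially fewer paths than independent forward sampling needs to produce one $P$-typical record. The reason for the gain is that each round trip redraws the reverse path. The fluctuation required for acceptance can then be shared between the two legs.

### 3.4 Small mismatch

Fix $P$ satisfying (G), and let $Q\propto e^{-\varepsilon\xi}P$ for a bounded function $\xi$. With expectations under $P$, define

$$\xi_\perp=\xi-\mathbb E[\xi\mid U],\qquad \sigma^2=\mathbb E\,\xi_\perp^2,\qquad r=\frac{\mathrm{Var}\,\mathbb E[\xi_\perp\mid X]}{\sigma^2},\qquad \sigma_{\mathrm{tot}}^2=\mathrm{Var}\,\xi.$$

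Assume $\sigma>0$. Then $r\in[0,1]$ and $\sigma^2\le\sigma_{\mathrm{tot}}^2$. Write $\bar\alpha_n=\int\alpha_n\,d\pi_n$.

**Corollary 1 (Small-mismatch exponents).** *Each exponent equals $\varepsilon^2$ times its entry in Table 1, plus $O(\varepsilon^3)$.*

Table 1: Leading coefficients of the volume exponents.

| Quantity | Round trip | Path-IMH |
|---|---|---|
| $1/\bar\alpha_n$ | $\sigma^2/4$ | $\sigma_{\mathrm{tot}}^2/4$ |
| Decorrelation time | $\sigma^2/(4-2r)$ | $\sigma_{\mathrm{tot}}^2/2$ |
| $\tau_{\mathrm{int}}$, $r\le1/2$ | $\sigma^2/(4-4r)$ | $\sigma_{\mathrm{tot}}^2$ |
| $\tau_{\mathrm{int}}$, $r\ge1/2$ | $r\sigma^2$ | $\sigma_{\mathrm{tot}}^2$ |

To this order, path-IMH has $\tau_{\mathrm{int}}\approx\bar\alpha_n^{-4}$, while the round trip has $\tau_{\mathrm{int}}\approx\bar\alpha_n^{-1/(1-r)}$ for $r\le1/2$. At $r=0$ and equal acceptance exponents, the round trip takes the square root of the decorrelation time and the fourth root of the autocorrelation time.

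## 4 Examples

### 4.1 Compact sites with Gaussian momenta

An NHMC stage draws a conditional momentum and applies a reversible kick–drift map.

**Proposition 1 (Hamiltonian paths).** *Let one site be a connected compact Lie group, with bounded energy and bounded $\log q_0$. Use finitely many stages with bounded kicks. Let all momentum laws be Gaussian, with bounded means and covariance eigenvalues in a compact subset of $(0,\infty)$. Then (M) holds. If the last stage contains a single nonzero drift, (G) also holds.*

### 4.2 A solvable path

Take a uniform target and reference on $U(1)$, one drift, and no kick. Let the momentum have state-independent density $f$ under $Q$ and $h$ under $P$. Then

$$e^{-\psi_s}=\int f^{1-s}h^s\int f^sh^{1-s},$$

so all three exponents equal $-2\log\int\sqrt{fh}$.

For $f=\mathcal N(0,1)$ and $h=\mathcal N(m,1)$, they equal $m^2/4$, whereas $D=D_c=m^2/2$. The weights are unbounded, so path-IMH has no spectral gap and domination gives no bound for the round trip. For $f=\mathcal N(0,\eta^2)$ and $h=\mathcal N(0,1)$, the exponents equal $\log[(1+\eta^2)/(2\eta)]$, whereas $D\sim1/(2\eta^2)$ as $\eta\to0$. Thus $\Lambda_{\mathrm{dec}}/D$ can be arbitrarily small.

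### 4.3 Reported gauge-field chains

Table 2: Acceptance multiplied by plaquette autocorrelation time at $L=4,6,8$, computed from Tables 27 and 29 of Anonymous (2026). A dagger marks a chain that failed the convergence check there.

| Target | Round trip | Path-IMH |
|---|---|---|
| $U(1)$, $\beta=2$ | 0.87, 0.94, 0.92 | 1.8, 3.1, 4.5† |
| $\mathrm{SU}(2)$, $\beta=2$ | 0.88, 0.98, 1.50 | 1.4, 1.9, 3.8 |
| $\mathrm{SU}(3)$, $\beta=5$ | 0.78, 1.45, 0.90 | 17.0, 5.8†, 2.1 |
| $\mathrm{SU}(3)$, $\beta=6$ | 0.98, 1.19, 1.00† | 4.6, 5.6†, 2.8† |

The round-trip product stays near one while acceptance falls from 42% to below 1%. This is the behavior that Corollary 1 gives for small $r$. These runs are short and lie outside our hypotheses, so the agreement is an illustration and does not measure $r$.

## 5 Discussion and Conclusion

Round trips and independent-path correction have different volume exponents even when they use identical path laws. For independent sites, dependence between bridge and endpoint creates no exponential bottleneck of its own, provided the ideal kernel has a gap. The exponents are determined by the law of the work difference given the current configuration.

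Total work variance therefore does not determine round-trip performance. At small mismatch, variance explained by the bridge has no cost, and the remaining variance is most costly when the endpoint explains it.

The explicit exponents and the strict gain are proved for independent sites. For interacting systems we prove the holding-time comparison with bounded potentials. The gain concerns sampling rather than normalizer estimation, and the cost remains exponential.

## AI Use Statement

A language model produced the results, proofs, and text. No new simulations were run.

## A Accepted-Flow Inequalities

Let $A_0=Q(d\Gamma)f_U(d\Gamma')$, so that $A=wA_0$. The one-site flow has the symmetric forms

$$M_1=(w\wedge w')A_0=\frac{A_\star}{v\vee v'}. \tag{8}$$

For real $s,t$, we also use

$$(1\wedge e^s)(1\wedge e^t)\le1\wedge e^{s+t}\le(1\wedge e^s)(1+e^t). \tag{9}$$

In particular, $\alpha_{n+m}(x,x')\ge\alpha_n(x)\alpha_m(x')$, with $\alpha_0=1$. Write $g_{i,z}$ for $g$ as a function of site $i$, with the other sites fixed at $z$.

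**Lemma 1 (Positivity and one-site control).** *The operator $K_n$ is positive, $\mathcal E_n\le\mathcal H_n$, and for every $i$,*

$$\mathcal E_n(g)\ge\int\alpha_{n-1}(z)\,\mathcal E_1(g_{i,z})\,\pi_{n-1}(dz). \tag{10}$$

*Proof.* Following the level-set argument of Rudolf & Ullrich (2013), (8) gives

$$\int g(X)g(Y)\,dM_1=\int_0^\infty dt\int q_0(du)\Big(\int_{w>t}g(X)\,df_u\Big)^2\ge0.$$

The same identity holds for $M_n$. Hence $\mathcal E_n(g)\le\int\alpha_ng^2d\pi_n\le\|g\|^2$. This proves positivity, and replacing $g$ by $g-c$ proves $\mathcal E_n\le\mathcal H_n$.

For one-site functions $\phi,\chi$, expansion gives

$$\int[\phi(X)-\chi(Y)]^2dM_1=\mathcal E_1(\phi)+\mathcal E_1(\chi)+\int(\phi-\chi)(X)\,(\phi-\chi)(Y)\,dM_1,$$

and the last term is nonnegative. By (9), $M_n\ge M_{n-1}\otimes M_1$. Apply the display with $\phi=g_{i,z}$ and $\chi=g_{i,z'}$, where $z,z'$ are the two endpoints under $M_{n-1}$. Both have marginal $\alpha_{n-1}\pi_{n-1}$, which yields (10). □

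**Lemma 2 (One-site gap).** *Condition (M) implies (T) and $\alpha_1\ge a:=B^{-1/\delta}$. Together with (G), it implies $\mathrm{Gap}(K_1)>0$.*

*Proof.* Jensen's inequality gives $\alpha_1(x)\ge\exp(-\mathbb E_x|\Delta|)\ge a$. Under $A$, the variable $v'$ has mean one given $\Gamma$, so $v'\le2$ with conditional probability at least $1/2$. Therefore

$$P(v>R_0\mid x)\le2A(v>R_0,\ v'\le2\mid x)\le2B(2/R_0)^\delta,$$

which proves (T). For $R>R_0$,

$$A_\star(v\le R_0,\ v'>R\mid x)=\mathbb E_x[ve^\Delta;\ v\le R_0,\ v'>R]\le BR_0(R_0/R)^\delta.$$

Choose $R_0$ and then $R$ so that the symmetric event $F=\{v\vee v'>R\}$ has $A_\star(F\mid x)\le\gamma_\star/4$ almost everywhere. For centered $g$,

$$\tfrac12\int_F[g(X)-g(Y)]^2dA_\star\le2\int_Fg(X)^2dA_\star\le\tfrac12\gamma_\star\|g\|^2.$$

Outside $F$, (8) gives $M_1\ge A_\star/R$. Hence $\mathrm{Gap}(K_1)\ge\gamma_\star/(2R)$. □

## B Holding-Time Comparison

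### B.1 Balanced interpolation between accepted records

We use the one-dimensional balanced-permutation theorem of Morris & Sinclair (2004), in the following form. There is a universal $C_0\ge1$ such that any real numbers $y_1,\dots,y_n$ admit a random ordering with two properties:

1. Every partial sum lies within $C_0\max_i|y_i|$ of the interval between $0$ and $\sum_iy_i$.
2. Each $k$-element set is the set of the first $k$ indices with probability at most $C_0n^{C_0}\binom nk^{-1}$.

**Proposition 2 (Quantitative comparison).** *Consider $n$ independent sites, possibly with different laws. Suppose every site has $\mathrm{Gap}(K_1)\ge\kappa>0$ and, almost everywhere,*

$$\alpha_1\ge a>0,\qquad \mathbb E_x[1+e^\Delta]\le B,\qquad \mathbb E_x[1+e^\Delta;\ |\Delta|>b]\le\frac a{2n}.$$

*Then*

$$\mathcal H_n\le\frac{4C_0B^2}{a\kappa}\,n^{C_0+3}\,e^{2C_0b}\,\mathcal E_n.$$

*Proof.* Lemma 1 does not use equality of the site laws. Let $\widetilde M$ be $M_n$ restricted to $\{\max_i|\Delta_i|\le b\}$, and let $Z$ be its mass. By (9),

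$$\mathbb E_x[1\wedge e^S;\ |\Delta_i|>b]\le\frac a{2n}\,\alpha_{n-1}(x_{-i})\le\frac{\alpha_n(x)}{2n}.$$

The $X$-marginal of $\widetilde M$ is thus at least $\alpha_n\pi_n/2$. Write $\omega=(\Gamma_i,\Gamma_i')_{i\le n}$ and $g(\omega)=g(X)$. Then

$$\mathcal H_n(g)\le\frac1Z\iint[g(\omega)-g(\bar\omega)]^2\,\widetilde M(d\omega)\widetilde M(d\bar\omega). \tag{11}$$

Let $\omega^I$ agree with $\bar\omega$ on $I$ and with $\omega$ elsewhere. Put $y_i=\Delta(\bar\omega_i)-\Delta(\omega_i)$, so $|y_i|\le2b$. Call $I$ balanced if $\sum_{i\in I}y_i$ is within $2C_0b$ of the interval between $0$ and $S(\bar\omega)-S(\omega)$. Telescope along the random ordering, apply Cauchy–Schwarz, and average. This gives the pointwise bound

$$[g(\omega)-g(\bar\omega)]^2\le C_0n^{C_0+1}\sum_{I\text{ balanced}}\binom n{|I|}^{-1}\sum_{i\notin I}\big[g(\omega^{I\cup\{i\}})-g(\omega^I)\big]^2. \tag{12}$$

Fix $I$ and $i\notin I$. As in the complementary encoding of Jerrum & Sinclair (1989), change variables to $(\zeta,\bar\zeta)=(\omega^I,\omega^{I^c})$. This preserves the underlying product measure and the truncation. The function

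$$t\longmapsto\min\{0,S(\omega)+t\}+\min\{0,S(\bar\omega)-t\}$$

is concave and 1-Lipschitz, and it takes equal values at $0$ and $S(\bar\omega)-S(\omega)$. For balanced $I$, it follows that

$$(1\wedge e^{S(\omega)})(1\wedge e^{S(\bar\omega)})\le e^{2C_0b}(1\wedge e^{S(\zeta)})(1\wedge e^{S(\bar\zeta)}).$$

The squared difference indexed by $(I,i)$ in (12), integrated over pairs for which $I$ is balanced, is therefore at most $e^{2C_0b}T_i$. Here

$$T_i=\iint[g(x_{-i},\bar x_i)-g(x)]^2\,\widetilde M(d\zeta)\widetilde M(d\bar\zeta),$$

with $x=X(\zeta)$ and $\bar x=X(\bar\zeta)$.

By (9), $a\,\alpha_{n-1}(x_{-i})\le\alpha_n(x)\le B\,\alpha_{n-1}(x_{-i})$. In particular $\int\alpha_{n-1}d\pi_{n-1}\le2Z/a$. The one-site gap and (10) now give

$$T_i\le B^2\,\frac{2Z}a\int\alpha_{n-1}(z)\,2\,\mathrm{Var}_\pi(g_{i,z})\,\pi_{n-1}(dz)\le\frac{4B^2Z}{a\kappa}\,\mathcal E_n(g).$$

Finally, $\sum_i\sum_{I\not\ni i}\binom n{|I|}^{-1}\le n^2$. Substitution into (11) completes the proof. □

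### B.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The upper bound is in Lemma 1. By (M) and Lemma 2, Proposition 2 applies with $b=\delta^{-1}\log(2nB/a)$ and with $a,B,\kappa$ independent of $n$. □

*Proof of Theorem 2.* The upper bound is Lemma 1 with the whole lattice regarded as one site.

For the lower bound, suppose both path laws are changed by density factors within $e^{\pm\eta}$. Then $f_u$ changes by at most $e^{\pm2\eta}$ and $A$ by at most $e^{\pm3\eta}$. The accepted flow is the minimum of $A$ and its image under $\Gamma\leftrightarrow\Gamma'$. Consequently the flow, $\mathcal E$, and $\mathcal H$ each change by at most $e^{\pm3\eta}$.

Partition the lattice into boxes with sides between $k$ and $2k$, where $k=\lfloor V^{1/(d+1)}\rfloor$. Delete the $O(V/k)$ potentials that involve more than one box, and renormalize. This is a change with $\eta=O(V/k)$, and it makes the boxes independent.

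Within a box, both laws differ from the product of $\lambda$ by a factor $e^{O(k^d)}$. Thus $|\Delta|\le b=O(k^d)$. When both laws equal that product, the round trip is a tensor power of a positive kernel with gap $\gamma_\star$, and so has gap $\gamma_\star$. Comparing flows and variances gives $\kappa\ge\gamma_\star e^{-O(k^d)}$ for each box.

Apply Proposition 2 with boxes as sites, $a=e^{-b}$, and $B=1+e^b$. The total loss is $\exp O(V/k+k^d+\log V)$, as claimed. □

## C Spectral Gap and Autocorrelation

**Lemma 3 (Consequences of the comparison).** *Suppose a round trip with target $\pi$ satisfies $\eta\mathcal H\le\mathcal E\le\mathcal H$, and let $\alpha_{\min}=\operatorname{ess\,inf}\alpha>0$. For any set $E$ with $p=\pi(E)\wedge\pi(E^c)>0$ and any centered $g$ with $\|g\|=1$,*

$$\eta\,\alpha_{\min}\le\mathrm{Gap}\le\frac{\alpha_{\min}}p,\qquad \int\frac{g^2}\alpha\,d\pi\le\tau_{\mathrm{int}}(g)+\frac12\le\frac1\eta\int\frac{g^2}\alpha\,d\pi.$$

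*Proof.* The first bound follows from $\mathcal H\ge\alpha_{\min}\mathrm{Var}_\pi$. For the second, intersect $\{\alpha\le\alpha_{\min}+\epsilon\}$ with $E$ or $E^c$ to obtain a set $F$ of positive mass. Then $\mathcal E(\mathbf 1_F)\le(\alpha_{\min}+\epsilon)\pi(F)$ and $\mathrm{Var}(\mathbf 1_F)\ge p\,\pi(F)$.

For the remaining bounds, use

$$\tau_{\mathrm{int}}(g)+\tfrac12=\langle g,(I-K)^{-1}g\rangle=\sup_\phi\{2\langle g,\phi\rangle-\mathcal E(\phi)\}.$$

Since $g$ is centered, the same supremum with $\mathcal H$ in place of $\mathcal E$ equals $\int g^2/\alpha\,d\pi$. □

Call $(s,\mu)$ *compatible* if $\mu=0$ when $0<s<1$, $\mu\ge0$ when $s=0$, and $\mu\le0$ when $s=1$. In each case, for all real $S$,

$$e^{-|S-\mu|}\le e^{-sS}(1\wedge e^S)\le1. \tag{13}$$

The upper bound holds for every $s\in[0,1]$.

**Lemma 4 (Uniform acceptance estimate).** *Let $\beta_n(x)=\exp[-\max_s\sum_i\psi_s(x_i)]$. Under (M), $n^{-C}\beta_n\le\alpha_n\le\beta_n$ almost everywhere for $n\ge2$.*

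*Proof.* Fix $x$, take the maximizing $s$, and tilt the conditional law by $e^{sS}$. Let $\mu$ and $\varsigma^2$ be the tilted mean and variance of $S$. Optimality makes $(s,\mu)$ compatible, so (13) gives

$$\mathbb E_{\mathrm{tilt}}\,e^{-|S-\mu|}\le\alpha_n/\beta_n\le1.$$

Each one-site tilt has density at most $(1+e^\Delta)/a$. The independent centered summands $\widetilde\Delta_i$ therefore have uniformly bounded exponential moments. Hence $\varsigma^2=O(n)$, and $\sum_i\mathbb E|\widetilde\Delta_i|^3\le L\varsigma^2+1$ for some $L=C_1\log n\ge1$.

If $\varsigma\le10L$, Jensen's inequality bounds the expectation below by $e^{-10L}$. Otherwise the Berry–Esseen theorem bounds the Kolmogorov distance to the normal law by $2L/\varsigma$. Then

$$\Pr(|S-\mu|\le10L)\ge0.68\,\frac{10L}\varsigma-\frac{4L}\varsigma\ge\frac2\varsigma,$$

and the expectation is at least $2e^{-10L}/\varsigma$. □

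*Proof of Theorem 3.* Under (M), $\psi_s(x)$ is uniformly bounded and uniformly Lipschitz in $s$. Thus $\operatorname{ess\,inf}\beta_n=e^{-n\Lambda_{\mathrm{gap}}}$. Theorem 1 and Lemmas 3–4, with $E$ depending only on the first site, give the gap.

Next center $o$, and define $Z_s=\mathbb E_\pi e^{\psi_s}$ and $\pi^{(s)}=e^{\psi_s}\pi/Z_s$. Put

$$I_s=\int O_n^2\,e^{\sum_i\psi_s(x_i)}\,d\pi_n=Z_s^n\int O_n^2\,d(\pi^{(s)})^{\otimes n}.$$

The density of $\pi^{(s)}$ relative to $\pi$ is bounded above and below, uniformly in $s$. The last integral therefore lies between $cn$ and $Cn^2$. The Lipschitz property gives

$$\max_sI_s\le\int\frac{O_n^2}{\beta_n}\,d\pi_n\le C\sum_{j=0}^nI_{j/n}.$$

Theorem 1, Lemmas 3–4, and $\tau_{\mathrm{int}}\ge1/2$ finish the proof. □

## D Decorrelation and the Strict Gain

### D.1 Typical holding times

Since $1\wedge e^\Delta\le e^{s\Delta}\le1+e^\Delta$,

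$$\sup_s|\psi_s(x)|\le\Psi(x):=-\log\alpha_1(x)+\log\mathbb E_x[1+e^\Delta].$$

We have $\mathbb E_Ae^\Delta=1$. The entropy inequality therefore bounds the $\nu$-integral of the last term by $D_{\mathrm{KL}}(\nu\|\pi)+\log2$. For admissible $\nu$, it follows that $\Psi\in L^1(\nu)$ and that $s\mapsto\mathbb E_\nu\psi_s$ is continuous and concave.

By (8) and Jensen's inequality, $\mathbb E_\pi|\log\alpha_1|\le2\,\mathbb E_P\log^+v$. Hence $\pi$ is admissible whenever $D_c<\infty$.

**Lemma 5 (Typical acceptance).** *If $\nu$ is admissible and $X_1,X_2,\dots$ are independent with law $\nu$, then almost surely*

$$-\tfrac1n\log\alpha_n(X_1,\dots,X_n)\longrightarrow\max_s\mathbb E_\nu\psi_s.$$

*Proof.* By (9), $-\log\alpha_n$ is a nonnegative, integrable, subadditive process. Kingman's (1968) theorem shows that $-n^{-1}\log\alpha_n$ converges almost surely to the limit of its expectations. The upper bound in (13) shows that this limit is at least the claimed value.

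Let $s$ be a maximizer. Let $\widehat A$ be the pair law with $X\sim\nu$ and conditional law tilted by $e^{s\Delta}$. If $s+t\in[0,1]$, Jensen's inequality gives

$$\mathbb E_{\widehat A}(t\Delta)^+\le\mathbb E_\nu\log\big(1+e^{\psi_s-\psi_{s+t}}\big)<\infty.$$

By monotone convergence, $\epsilon^{-1}\mathbb E_\nu[\psi_s-\psi_{s+\epsilon t}]$ decreases to $\mathbb E_{\widehat A}[t\Delta]$ as $\epsilon\downarrow0$. Maximality makes this limit nonnegative. Thus $\Delta$ is $\widehat A$-integrable, with a mean $\mu$ compatible with $s$.

Now (13) and Jensen's inequality give

$$\mathbb E[-\log\alpha_n]\le n\,\mathbb E_\nu\psi_s+\mathbb E_{\widehat A^{\otimes n}}|S-n\mu|.$$

The last term is $o(n)$ by the law of large numbers in $L^1$. □

### D.2 Proof of Theorem 4

The probability of any acceptance in $t_n$ steps is at most $\mathbb E_{\pi_n}[1\wedge t_n\alpha_n]$. Lemma 5 proves (a). We treat (b) and (c) together, taking $\nu=\pi$ in (b). Write $\ell=d\nu/d\pi$.

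*A one-site inequality.* Let $|\phi|\le1$. Applying (G) to the level sets of $\phi$ and integrating over the level gives

$$\iint|\phi(x)-\phi(y)|\,\pi(dx)\pi(dy)\le\gamma_\star^{-1}\,\mathbb E_{A_\star}|\phi(X)-\phi(Y)|.$$

Split the right side according to whether $v\vee v'>R$. On the complement, use (8) and Cauchy–Schwarz. Truncating $\ell$ at $N_0$ then yields

$$\iint|\phi(x)-\phi(y)|\,\nu(dx)\pi(dy)\le\eta_n+\frac{N_0}{\gamma_\star}\sqrt{2R\,\mathcal E_1(\phi)}, \tag{14}$$

where $\eta_n=2\nu(\ell>N_0)+4N_0P(v>R)/\gamma_\star$.

Choose $c'$ with $\max\{\Lambda_{\mathrm{dec}},J(\nu)\}<c'<c$, and set $R=e^{n(c-c')/4}$. In case (b), take $N_0=1$. In case (c), take $N_0=R^{\delta/2}$, where we may assume $\delta\le1$. Finite relative entropy gives $P(v>R)=o(1/\log R)$ and, in case (c), $\nu(\ell>N_0)=o(1/\log N_0)$. Using (T) in case (c), we obtain $\eta_n=o(1/n)$ and $N_0\sqrt R\le R$ in both cases.

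*Interpolation.* Take independent $X\sim\nu^{\otimes n}$ and $\bar X\sim\pi_n$. Let $z_i=(\bar X_{<i},X_{>i})$. Its law has density $L_i=\prod_{j>i}\ell(X_j)$ with respect to $\pi_{n-1}$. Define

$$F_i=\{L_i\le e^{nc'}\alpha_{n-1}(z_i)\}.$$

By (9),

$$\log\frac{L_i}{\alpha_{n-1}(z_i)}\le-\log\alpha_{i-1}(\bar X_{<i})+\log L_i-\log\alpha_{n-i}(X_{>i}).$$

Apply Lemma 5 and the strong law, reading $X$ from right to left. The right side equals $(i-1)\Lambda_{\mathrm{dec}}+(n-i)J(\nu)$, up to an error whose maximum over $i$ is $o(n)$ in probability. Hence $\Pr(\bigcap_iF_i)\to1$.

For $|g|\le1$, put $G=K_n^{t_n}g$. Positivity and the spectral theorem give

$$\mathcal E_n(G)\le\max_{0\le y\le1}(1-y)y^{2t_n}\le\frac1{2t_n}.$$

By (10) and the definition of $F_i$,

$$\mathbb E[\mathbf 1_{F_i}\,\mathcal E_1(G_{i,z_i})]\le\frac{e^{nc'}}{2t_n}.$$

Replace $X$ by $\bar X$ one site at a time. The pair $(X_i,\bar X_i)$ is independent of $z_i$, so (14) applies at each step. Therefore

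$$\mathbb E|G(X)-G(\bar X)|\le2\Pr\Big(\bigcup_iF_i^c\Big)+n\eta_n+\frac n{\gamma_\star}\,e^{-n(c-c')/4}.$$

The right side tends to zero and does not depend on $g$. The left side is at least $\int|G-\pi_ng|\,d\nu^{\otimes n}$. □

### D.3 Proof of Theorem 5

*Part (a).* Let $A_s=e^{s\Delta+\psi_s(X)}A$, which is a probability law. Under the symmetric law $A_\star$, the variable $\Delta$ is integrable with mean zero. Hence $D_{\mathrm{KL}}(A_\star\|A_s)=D_c-\mathbb E_\pi\psi_s$, and

$$D_c-\Lambda_{\mathrm{dec}}=\min_sD_{\mathrm{KL}}(A_\star\|A_s)\ge0. \tag{15}$$

Equality means that $(v')^{1-s}v^s=e^{\psi_s(X)}$ almost surely for some $s$. If $s=1$, then $v$ is a function of $X$. If $s<1$, then $v'$ is a function of $\Gamma$, so $v'=\mathbb E_A[v'\mid\Gamma]=1$ and $v$ is constant. Conversely, if $v$ is a function of $X$, then $\psi_1=\log v$ and equality holds.

*Part (b).* Now let $\ell=dq_T/d\pi$. By (8), $\alpha_1(x)=\ell(x)\,\mathbb E_{A_0}[w\wedge w'\mid X=x]$. Jensen's inequality gives

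$$\mathbb E_{q_T}|\log\alpha_1|\le2\,\mathbb E_Q|\log w|<\infty.$$

Data processing gives $D_{\mathrm{KL}}(q_T\|\pi)<\infty$, so $q_T$ is admissible.

Let $Q^{(\theta)}\propto w^\theta Q$, with endpoint law $\nu_\theta$. Its density relative to $\pi$ is

$$\ell_\theta=\frac{\mathbb E_P[w^{\theta-1}\mid X]}{\mathbb E_Qw^\theta}.$$

Since $w^{\theta-1}\le1+w^{-1}$, this density tends to one as $\theta\uparrow1$ and is eventually at most $2(1+\ell)$. Thus $\nu_\theta$ is admissible. Dominated convergence gives $D_{\mathrm{KL}}(\nu_\theta\|\pi)\to0$ and $\int\Psi|\ell_\theta-1|\,d\pi\to0$. Consequently $J(\nu_\theta)\to\Lambda_{\mathrm{dec}}<D$.

The divergence $D_{\mathrm{KL}}(Q^{(\theta)}\|Q)$ has derivative $\theta\,\mathrm{Var}_{Q^{(\theta)}}(\log w)>0$ on $(0,1)$ and tends to $D$ as $\theta\uparrow1$. We may therefore fix $\theta$ and $c$ with

$$\max\{\Lambda_{\mathrm{dec}},\ J(\nu_\theta),\ D_{\mathrm{KL}}(Q^{(\theta)}\|Q)\}<c<D.$$

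Let $\widehat w$ be the density of $(Q^{(\theta)})^{\otimes n}$ relative to $Q^{\otimes n}$. Relative to $(Q^{(\theta)})^{\otimes n}$, the selected path has density

$$\mathbb E\,\frac N{\widehat w+\widehat w_2+\dots+\widehat w_N}\ge\frac N{\widehat w+N},$$

where the expectation is over the other $N-1$ forward paths and the bound is Jensen's inequality. By the law of large numbers, $\widehat w/N\to0$ in $(Q^{(\theta)})^{\otimes n}$-probability. The selected endpoint is thus within $o(1)$ of $\nu_\theta^{\otimes n}$ in total variation. Theorem 4(c) completes the proof. □

## E Small Mismatch and Hamiltonian Paths

*Proof of Corollary 1.* Put $m(x)=\mathbb E[\xi_\perp\mid X=x]$ and $\Sigma(u)=\mathrm{Var}(\xi\mid U=u)$. Uniformly,

$$\log v=\varepsilon\xi_\perp+\tfrac12\varepsilon^2\Sigma(U)+O(\varepsilon^3).$$

Also $e^{-\psi_s(x)}=\mathbb E_{A_\star}[(v')^{s-1}v^{-s}\mid X=x]$. The law $A_\star$ does not depend on $\varepsilon$, and $\mathbb E_{A_\star}[\xi_\perp'\mid\Gamma]=0$. A cumulant expansion gives, uniformly in $s$ and $x$,

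$$\psi_s(x)=\varepsilon s\,m(x)+\tfrac12\varepsilon^2\big\{(2s-s^2)\,\mathbb E[\Sigma(U)\mid x]-s^2\,\mathrm{Var}(\xi_\perp\mid x)\big\}+O(\varepsilon^3).$$

Up to $O(\varepsilon^3)$, it follows that

$$\mathbb E_\pi\psi_s=\varepsilon^2\sigma^2\big[s-(1-\tfrac r2)s^2\big],\qquad \log\mathbb E_\pi e^{\psi_s}=\varepsilon^2\sigma^2\big[s-(1-r)s^2\big].$$

Maximizing over $[0,1]$ gives the last three rows of Table 1.

For the first row, use $1\wedge e^S=e^{S/2}e^{-|S|/2}$. Under the tilt $e^{\Delta/2}A$, the variable $\Delta$ is bounded and symmetric. Hence $\bar\alpha_n=(\mathbb E_\pi e^{-\psi_{1/2}})^ne^{-O(\sqrt n)}$, and the expansion gives the exponent $\varepsilon^2\sigma^2/4$. Taking $U$ constant and $X=\Gamma$ gives $r=1$ and the path-IMH column. □

*Proof of Proposition 1.* Given $x$, let $p$ collect the reverse momenta drawn on the first leg and $p'$ the forward momenta drawn on the second. Let $\tilde p,\tilde p'$ be the momenta that traverse those legs in the opposite direction. Drifts leave momenta unchanged and kicks are bounded, so $|\tilde p|-|p|$ and $|\tilde p'|-|p'|$ are bounded.

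The conditional density of $(p,p')$ is a product of Gaussian factors evaluated at $p$ and $p'$. Multiplying by $e^\Delta$ replaces them by the factors evaluated at $\tilde p$ and $\tilde p'$, times a bounded target ratio. Both expressions are at most $C\exp[-c(|p|^2+|p'|^2)]$, uniformly in $x$. Moreover $|\Delta|\le C(1+|p|^2+|p'|^2)$. Thus (M) holds for small $\delta$.

Suppose the last stage has a single drift. In the reverse process this stage comes first. The momentum entering its drift has density uniformly bounded below on a ball that the drift maps onto the group. The exponential map has bounded Jacobian on this ball, so the law of the next configuration dominates a fixed multiple of Haar measure. The remaining stages depend only on that configuration. Hence $K_\star(x,\cdot)$ dominates a fixed nonzero measure, and Doeblin's criterion gives (G). □
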